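# Full orbitopes with a fixed number of columns simulate computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The full orbitope is the convex hull of the matrices with entries in $\{0,\dots,u\}$ whose columns are in lexicographical order. For every fixed $u\ge1$, we prove that testing membership in it is P-complete for each fixed number $q\geq 29$ of columns. For each fixed $q\ge 33$, it is undecidable whether all the truncations of a self-similar infinite matrix belong to their orbitopes. Both results rest on a simulation of computation by chains of convex polytopes of fixed dimension.

*Keywords:* Lexicographical polytopes, full orbitopes, polyhedral description, P-completeness, undecidability.

Fix an integer $u\ge1$. For integer vectors $x$ and $y$, we write $x\preccurlyeq y$ if they are equal or if $x$ is smaller in the first coordinate where they differ. A matrix $X\in\{0,\dots,u\}^{p\times q}$ is *sorted* if its columns satisfy $X^1\preccurlyeq\dots\preccurlyeq X^q$. The *full orbitope* is

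$$O_{p,q}=\operatorname{conv}\{X\in\{0,\dots,u\}^{p\times q}: X \text{ is sorted}\}.$$

When only one vector varies, the convex hull of $r\preccurlyeq x\preccurlyeq s$ is a *lexicographical polytope*. It has an explicit description with $O(p)$ inequalities, see [7, 15, 17] for the 0/1 case and Gupte [9] for arbitrary boxes. Barbato, Grappe, Lacroix and Pira [1] derived this description by projecting a flow formulation on a digraph with two nodes per layer.

When all the vectors vary and $u=1$, we obtain, up to reversing the columns, the polytopes that Kaibel and Pfetsch [13] introduced to break symmetries in integer programs. They described the variants with at most one, or exactly one, nonzero entry per row. Kaibel and Loos gave a compact extended formulation of the full orbitope [10], and a linear description for $q=2$, again by projection [11]. To our knowledge, no description is known for any $q\ge3$, and computations indicate complicated facets, see [4].

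Yet for fixed $q$, the starting point of [1] is still available. Read a sorted matrix row by row, and record which adjacent columns have been equal so far. Sorted matrices become the paths of a digraph with at most $2^{q-1}$ nodes per layer. Linear optimization is then a max-plus product of $p$ matrices of bounded size, and membership is a linear program. As usual, NC denotes the class of problems solvable in polylogarithmic parallel time with polynomially many processors.

**Observation 1.** *For fixed $u$ and $q$, the polytope $O_{p,q}$ has a flow formulation with layers of bounded size. Linear optimization over it is in NC, and membership is in P.*

One may therefore hope to project this formulation for each $q$ in turn, and to obtain inequalities as transparent as those of [1]. We show that the projection can instead carry out arbitrary computations. For every fixed $u\ge 1$:

- for each fixed $q\ge29$, membership in $O_{p,q}$ is P-complete (Theorem 9);
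- for each fixed $q\ge33$, it is undecidable whether a matrix stays in the orbitope forever as blocks of rows $Y+4^{-1}Z,\ Y+4^{-2}Z,\dots$ are appended to it (Theorem 11).

The P-hardness of linear programming [6] and the universality of three-way transportation polytopes [5] use systems of unbounded width. Here only a bounded number of real values passes from one row to the next. It is classical that a few real numbers under a piecewise affine map can simulate a machine [14], but convexity allows the pieces to be mixed. We store the data on a parabola, so that any mixing leads to a violation later on. For circuits, this adapts the folding construction of [3, 12] and the link between the parabola and the tent map used in [18]. For counter machines, we show that the existence of arbitrarily long trajectories from a given point is undecidable for a single rational polytope in $\mathbb R^6\times\mathbb R^6$ (Lemma 7). The closest result we know is that of Ben-Amram, Genaim and Masud [2] on linear-constraint loops, which uses integer variables and an irrational coefficient.

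Section 1 encodes any chain of polytopes in $\mathbb R^d\times\mathbb R^d$ as a membership question with $4d+9$ columns. Section 2 shows that such chains simulate circuits when $d=5$ and counter machines when $d=6$, and deduces the two theorems.

## 1. Chains of polytopes inside orbitopes

The points of $O_{p,q}$ are the means of random sorted matrices. Our probability space is $[0,1]$, so every event has subevents of any smaller probability. Null events are ignored.

Columns are *tied* as long as they agree in all the rows read so far, and they *separate* in the first row where they differ. In a sorted matrix, if two columns are tied, then so are those between them, and the next row is nondecreasing on all these columns. An *ascent* (resp. *descent*) is an entry smaller (resp. larger) than its right neighbour. A matrix is sorted if and only if every descent has an ascent above it in the same column.

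### 1.1. One-sided constraints

A *pattern* is a $p\times q$ table in which each cell contains "$\le c$" or "$\ge c$" for some $c\in[0,u]$, or the symbol $*$, which imposes nothing. We abbreviate "$\le0$" by $0$ and "$\ge u$" by $u$. The pattern is *feasible* if some point of $O_{p,q}$ satisfies all its cells.

Given a pattern $\Pi$, let $W$ be the matrix with entry $c/2$ for "$\le c$", entry $(u+c)/2$ for "$\ge c$", and entry $u/2$ for $*$. Let $J$ and $I$ be the all-ones and identity matrices of order $q$, and set

$$M(\Pi)=\begin{pmatrix}uJ-\frac12I\\ W\end{pmatrix}.$$

**Lemma 2.** *$\Pi$ is feasible if and only if $M(\Pi)\in O_{q+p,q}$.*

*Proof.* By the choice of $W$, a matrix $Y\in[0,u]^{p\times q}$ satisfies $\Pi$ if and only if $2W-Y\in[0,u]^{p\times q}$.

Suppose that $Y\in O_{p,q}$ satisfies $\Pi$. Then

$$M(\Pi)=\frac12\begin{pmatrix}uJ\\ Y\end{pmatrix}+\frac12\begin{pmatrix}uJ-I\\ 2W-Y\end{pmatrix}.$$

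The first matrix lies in $O_{q+p,q}$. So does the second, because the columns of $uJ-I$ are strictly increasing.

Conversely, let $X$ be a random sorted matrix with mean $M(\Pi)$. The off-diagonal entries of its top block equal $u$, so $X_{jj}=u$ implies $X_{j+1,j+1}=u$. The nonnegative integer $u-X_{11}$ has mean $1/2$, hence vanishes with probability at least $1/2$. Thus there is an event of probability exactly $1/2$ on which the top block is $uJ$. The conditional mean $Y$ of the bottom block on this event belongs to $O_{p,q}$. Its conditional mean on the complement is $2W-Y$, which therefore lies in $[0,u]^{p\times q}$. □

### 1.2. A register model

A *schedule* has a finite set of *registers*, divided into two nonempty classes called *left* and *right*. It has *rounds* $k=1,\dots,n$, each with a rational bound $\eta_k>0$ and an integer coefficient $a_{jk}\ge2$ for each register $j$. For $h\in\mathbb R^n$, the content of register $j$ after round $k$ is

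$$S_{jk}(h)=\sum_{i=1}^k a_{ji}h_i .$$

The schedule also has a list of *tests* $(j,k,b)$. We require that

$$u\,S_{jn}(\eta)\le\tfrac12\ \text{ for each register } j,\qquad 0\le b\le S_{jk}(\eta)\ \text{ for each test }(j,k,b). \tag{1}$$

A *solution* is a vector $h$ with $0\le h\le\eta$ such that, for each test $(j,k,b)$, we have $S_{jk}(h)\le b$ if $j$ is a right register, and $S_{jk}(h)\ge b$ if $j$ is a left register.

We associate a pattern with the schedule. It has a central column, and two consecutive columns for each register, placed on the corresponding side of the centre. The one farther from the centre is the *outer* column of the register. We write $(\alpha\mid\beta\mid\gamma)$ for the row with $\alpha$ in all the left columns, $\beta$ at the centre, and $\gamma$ in all the right columns.

Put $\eta_0=1/2$, $\sigma_{-1}=1$ and $\sigma_k=\sigma_{k-1}-\eta_k$. By (1), every $\sigma_k$ is positive. For $k=0,\dots,n$, append the following rows in order. Round $0$ has no reading or test rows.

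1. The *splitting row* $(0\mid *\mid\ \le\eta_k)$.
2. The *checking row* $(u\mid *\mid\ \le u\sigma_k)$.
3. For each register $j$, taken on each side from the centre outwards, $a_{jk}$ identical *reading rows*.
   - If $j$ is right, they have $(*,\ \le u\sigma_{k-1})$ in its two columns and $u$ elsewhere.
   - If $j$ is left, they have $(\ge u-u\sigma_{k-1},\ *)$ in its two columns and $0$ elsewhere.
4. The two *release rows* $(0\mid*\mid0)$ and $(u\mid*\mid u)$.
5. For each test $(j,k,b)$, a *test row*.
   - If $j$ is right, it has $(u,\ \le u-u^2(S_{jk}(\eta)-b))$ in its two columns and $u$ elsewhere.
   - If $j$ is left, it has $(\ge u^2b,\ 0)$ in its two columns and $0$ elsewhere.

By (1), all the thresholds lie in $[0,u]$.

The idea is as follows. In round $k$, a mass $\eta_k$ of matrices whose columns are all tied gets cut next to the centre. The pattern does not specify on which side, and this hidden choice is $h_k$. The reading rows then record $h_k$ in the probability that the two columns of a register are still tied.

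**Lemma 3.** *A schedule has a solution if and only if its pattern is feasible.*

*Proof.* Suppose first that the mean of a random sorted matrix satisfies the pattern. Its entries in the cells marked $0$ or $u$ are then deterministic. Let $E_{-1}$ be the whole space.

**Claim 4.** *For $k=0,\dots,n$, there is a partition $E_{k-1}=E_k\cup F_k^+\cup F_k^-$ with $\Pr(E_k)=\sigma_k$ such that:*

*(i) on $E_k$, all the columns are tied at the end of round $k$;*

*(ii) on $F_k^+$ (resp. $F_k^-$), the centre is tied with all the right (resp. left) columns until the release rows of round $k$;*

*(iii) the splitting and checking rows of round $k$ are constant on each side of the centre.*

*Proof.* By induction, $E_{k-1}$ has probability $\sigma_{k-1}$, and on this event the splitting row is nondecreasing. Let $E_k$ be the part of $E_{k-1}$ on which the first right entry of this row is $0$, and let $F_k=E_{k-1}\setminus E_k$.

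On $E_k$, the first right column remains tied with the left columns, so its entry in the checking row is $u$. Hence $\Pr(E_k)\le\sigma_k$, that is, $\Pr(F_k)\ge\eta_k$. On $F_k$, every right entry of the splitting row is at least $1$. These entries have mean at most $\eta_k$. Therefore $\Pr(F_k)=\eta_k$, and each of them is the indicator of $F_k$.

On $E_k$, all the columns are thus tied after the splitting row, and the checking row equals $u$ everywhere. As $\Pr(E_k)=\sigma_k$, the right entries of the checking row vanish outside $E_k$. This proves (iii). Every later row of the round starts with $u$ or ends with $0$, so it is constant on $E_k$. This proves (i).

On $F_k$, the splitting row is $(0\mid1\mid1)$ or $(0\mid0\mid1)$. Call these events $F_k^+$ and $F_k^-$ respectively. The checking row is then $(u\mid0\mid0)$ on $F_k^+$ and $(u\mid u\mid0)$ on $F_k^-$. Finally, the restriction of a reading row to the centre and either side starts with $u$ or ends with $0$. This proves (ii). ■

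Set $h_k=\Pr(F_k^+)\in[0,\eta_k]$. The two columns of a register can separate only in one of its own reading rows. Indeed, its own test rows have $u$ in the first of them or $0$ in the second, and in all other rows their entries are equal.

Consider a reading row of a right register $j$ in round $k$. On $E_k\cup F_k^+$, both entries of the register equal $u$. When the two columns separate in this row, the outer entry is at least $1$. So they separate in this row with probability at most

$$u\sigma_{k-1}-u(\sigma_k+h_k)=u(\eta_k-h_k).$$

Consequently, they are still tied before a test row $(j,k,b)$ with probability at least $1-uS_{jk}(\eta)+uS_{jk}(h)$. In that case the outer entry of the test row is $u$. The bound on its mean gives $S_{jk}(h)\le b$.

For a left register $j$, the outer entry of a reading row is $0$ on $E_k\cup F_k^-$, and at most $u-1$ when the columns separate. They thus separate in this row with probability at most

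$$u\sigma_{k-1}-u(\sigma_k+\eta_k-h_k)=uh_k .$$

The outer entry of a test row is $0$ if the columns are tied, so its mean is at most $u^2S_{jk}(h)$. This gives $S_{jk}(h)\ge b$. Hence $h$ is a solution.

Conversely, let $h$ be a solution, and put $h_0=\eta_0$. Choose successive partitions $E_{k-1}=E_k\cup F_k^+\cup F_k^-$ with $\Pr(F_k^+)=h_k$ and $\Pr(F_k^-)=\eta_k-h_k$. For each register, choose pairwise disjoint *marked* subevents of $F_0^+$, one for each of its reading rows. For a row of round $k$, the marked event has probability $u(\eta_k-h_k)$ if the register is right, and $uh_k$ if it is left. This is possible by (1).

Define a random matrix by filling the cells $0$ and $u$ as prescribed, and the other cells of round $k$ as follows.

- The splitting row is $(0\mid1\mid1)$ on $F_k^+$, is $(0\mid0\mid1)$ on $F_k^-$, and is zero otherwise.
- The checking row is $(u\mid u\mid u)$ on $E_k$, is $(u\mid u\mid0)$ on $F_k^-$, and is $(u\mid0\mid0)$ otherwise.
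- In its reading rows, a right register has entries $(u,u)$ on $E_k\cup F_k^+$, has $(0,1)$ on the marked event, and has $(0,0)$ otherwise.
- In its reading rows, a left register has entries $(0,0)$ on $E_k\cup F_k^-$, has $(u-1,u)$ on the marked event, and has $(u,u)$ otherwise.
- The first release row is $(0\mid u\mid0)$ on $F_k^-$, and the second is $(u\mid0\mid u)$ on $F_k^+$. Otherwise they are constant.
- In its test rows, a register has entries $(u,0)$ if its columns have already separated. Otherwise the row is constant.

All the probability estimates above now hold with equality. Since $h$ is a solution, the mean of this matrix satisfies the pattern. It remains to find an ascent above each descent.

Inside a register, a descent occurs only in a test row, after the ascent on a marked event.

Between two consecutive registers, a descent occurs only in a reading row of the one farther from the centre. Suppose that they are right registers and that this happens in round $k$. Then we are outside $E_k\cup F_k^+$. The nearer register has already had at least two reading rows in this round, and we are in the marked event of at most one of them. In another one, its entries $(0,0)$ are followed by $u$, which is the required ascent. The left side is symmetric.

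Finally, consider the two gaps next to the centre. On $E_k$, all the rows of round $k$ are constant. On $F_k^+$, the splitting row has an ascent at the left gap. The right gap has no descent during round $k$, and has an ascent in the second release row. The case of $F_k^-$ is symmetric. On both events, each gap has had an ascent by the end of round $k$, so later descents are allowed. The matrix is therefore sorted. □

### 1.3. Encoding a chain

A *chain* in dimension $d$ is a sequence of polytopes $R_1,\dots,R_T\subseteq\mathbb R^d\times\mathbb R^d$. A *trajectory* is a sequence $z^0,\dots,z^T$ such that

$$z^0=0\qquad\text{and}\qquad(z^{t-1},z^t)\in R_t\quad\text{for } t=1,\dots,T.$$

For $v\in\mathbb R^d$, let $\hat v=(v,-\sum_i v_i)\in\mathbb R^{d+1}$. Note that $\hat v\le\hat w$ implies $v=w$.

Each $R_t$ is given as the convex hull of a list $V_t$ of $m\ge2$ rational points, with repetitions allowed. Let $D$ be a common denominator of all their coordinates. Let $K\geq4$ be an integer with $K\ge4D\max(\|\hat v\|_\infty,\|\hat v'\|_\infty)$ for every listed point $(v,v')$.

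Given matrices $X,Y,Z$ with the same number of columns, where $Y$ and $Z$ have the same size, define

$$M_n(X,Y,Z)=\begin{pmatrix}X\\ Y+4^{-1}Z\\ \vdots\\ Y+4^{-n}Z\end{pmatrix}. \tag{2}$$

**Theorem 5.** *From such a chain, one can construct a rational matrix $M$ with $4d+9$ columns and $O(dKmT)$ rows that lies in the full orbitope if and only if the chain has a trajectory. Moreover:*

*(a) for fixed $u,d,m,D,K$, the construction uses logarithmic space;*

*(b) if all the lists equal $V$ and $T=2n$, then $M=M_n(X,Y,Z)$, where $X,Y,Z$ are computable from $V$ and do not depend on $n$.*

*Proof.* We build a schedule with $2d+4$ registers. There are two *counters*, one left and one right. There are also two *banks*, numbered $0$ and $1$, of $d+1$ right registers each.

Let $\varepsilon_t=2^{-t}/(4uKm)$. *Step* $t$ consists of one round for each $(v,v')\in V_t$. This round has bound $\varepsilon_t$, and its coefficients are

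$$K\ \text{ on each counter},\qquad K\mathbf 1+D\hat v'\ \text{ on bank } t\bmod2,\qquad K\mathbf 1-2D\hat v\ \text{ on bank }(t-1)\bmod 2.$$

After the last round of step $t$, we test both counters, and every register of bank $(t-1)\bmod2$, against

$$b_t=K(\varepsilon_1+\dots+\varepsilon_t).$$

All the coefficients are integers between $K/2$ and $2K$. With $m\ge2$ and $\sum_{t\ge1}\varepsilon_t\le 1/(4uKm)$, this gives (1).

The counter tests hold if and only if, for each $t$, the variables $h_k$ of step $t$ sum to $\varepsilon_t$. Dividing them by $\varepsilon_t$ then gives an arbitrary convex combination of $V_t$. Denote the resulting point of $R_t$ by $(w^t,z^t)$, and set $z^0=0$. Since $2\varepsilon_i=\varepsilon_{i-1}$, the bank tested after step $t$ contains

$$b_t\mathbf 1+D\sum_{1\le i\le t,\ i\equiv t\ (\mathrm{mod}\ 2)}\varepsilon_{i-1}\,(\hat z^{i-1}-\hat w^i).$$

If $w^i=z^{i-1}$ for all $i<t$, then its tests say that $\hat z^{t-1}\le\hat w^t$, that is, $w^t=z^{t-1}$. By induction, the schedule has a solution if and only if the chain has a trajectory. Lemmas 3 and 2 yield the matrix $M$, which has $2(2d+4)+1$ columns.

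Every entry of $2M$ is an explicit sum of polynomially many bounded integer multiples of $1/2,\varepsilon_1,\dots,\varepsilon_T$. Iterated addition can be done in logarithmic space, which proves (a).

For (b), let $X$ consist of the top block of Lemma 2 and the rows of round $0$. Steps $2i-1$ and $2i$ produce a block of rows whose layout does not depend on $i$. At a given position in this block, each of $\eta_k$, $\sigma_k$, $S_{jk}(\eta)$ and $b_t$ has the form $\alpha+\beta\sum_{1\le i'<i}4^{-i'}+\gamma4^{-i}$, with $\alpha,\beta,\gamma$ independent of $i$ and $n$. This is an affine function of $4^{-i}$. Hence so is every entry of the block. □

## 2. Computing with orbitopes

We now construct chains that have at most one trajectory, although every step is convex. This trajectory follows a prescribed computation.

### 2.1. Circuits

A *NOR circuit* has gates $g=1,\dots,n$, each with a possibly empty set of inputs $I_g\subseteq\{1,\dots,g-1\}$. The value $\beta_g$ of gate $g$ is $1$ if $\beta_i=0$ for all $i\in I_g$, and is $0$ otherwise. Deciding whether $\beta_n=1$ is P-complete under logarithmic-space reductions [8].

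**Lemma 6.** *There are five fixed rational polytopes in $\mathbb R^5\times\mathbb R^5$ with the following property. From a NOR circuit, one can construct in logarithmic space a chain made of these polytopes that has a trajectory if and only if $\beta_n=1$.*

*Proof.* Let $Q=[0,1]^2$. For $w\in Q$, define

$$\psi_0(w)=\Big(\frac{w_1}3,\ \frac{2w_1+w_2}9\Big),\qquad \psi_1(w)=\Big(1-\frac{w_1}3,\ \frac{2w_1+w_2}9\Big),\qquad e(w)=w_2-w_1(1-w_1).$$

The maps $\psi_0$ and $\psi_1$ are injective, send $Q$ to disjoint subsets of $Q$, and satisfy $e(\psi_\beta(w))=e(w)/9$. We encode the values of the first $g$ gates by the point $x^g$, where $x^0=0$ and $x^g=\psi_{\beta_g}(x^{g-1})$. All these points lie on the parabola $e=0$.

A state in $\mathbb R^5$ is written $(x,w,c)$, where $x$ is the memory, $w$ is a working copy, and $c$ is a bit. Gate $g$ contributes the steps

$$\text{copy},\quad\text{read } g-1,\quad\dots,\quad\text{read }1,\quad\text{write}.$$

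The polytope of each step is the convex hull of the pairs below, taken over $x,w\in Q$ and $c,\beta\in\{0,1\}$:

$$\begin{aligned}
\text{copy:}\quad&(x,0,0)\to(x,x,1),\\
\text{read } i\text{:}\quad&(x,\psi_\beta(w),c)\to(x,w,c(1-\beta))&&\text{if } i\in I_g,\\
&(x,\psi_\beta(w),c)\to(x,w,c)&&\text{if } i\notin I_g,\\
\text{write:}\quad&(x,0,c)\to(\psi_c(x),0,0).
\end{aligned}$$

In the write step of gate $n$, only $c=1$ is allowed. This makes five polytopes. Each is generated by at most $64$ points, obtained by taking $x$ and $w$ at the corners of $Q$.

If $\beta_n=1$, choosing $\beta=\beta_i$ in every step "read $i$" gives a trajectory.

Conversely, consider any trajectory, and assume by induction that it enters gate $g$ in the state $(x^{g-1},0,0)$. The copy step leads to $(x^{g-1},x^{g-1},1)$, and the read steps leave the memory unchanged.

Suppose that a read step changes the working copy from $w$ to $w'$. Write this step as a convex combination of the generating pairs, and let $\mu_\beta$ be the total weight of those using $\psi_\beta$. Then

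$$9w_2=2w'_1+w'_2,\qquad w_1-\frac{w'_1}3\ge\frac{\mu_1}3,\qquad 1-w_1-\frac{w'_1}3\ge\frac{\mu_0}3,$$

because these linear relations hold for each generating pair. It follows that

$$e(w')-9e(w)=9\Big(w_1-\frac{w'_1}3\Big)\Big(1-w_1-\frac{w'_1}3\Big)\ge\mu_0\mu_1 . \tag{3}$$

Before the first read step, $e=e(x^{g-1})=0$. By (3), $e$ stays nonnegative, and once positive it stays positive. The write step requires the working copy to be $0$, where $e=0$. Therefore $\mu_0\mu_1=0$ in every read step, so $w=\psi_\beta(w')$ for a single $\beta$.

The two maps are injective with disjoint images. Hence "read $i$" uses $\beta=\beta_i$ and changes $x^i$ into $x^{i-1}$. Moreover, when $c\in\{0,1\}$, all the pairs of positive weight have that same value of $c$, so $c$ is updated as specified. Thus $c=\beta_g$ after the read steps, and the write step leads to $(x^g,0,0)$. For $g=n$, this step forces $\beta_n=1$. □

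### 2.2. Counter machines

In Lemma 6, the chain specifies how long each reading lasts. A single polytope, repeated forever, must instead detect by itself when a counter reaches zero.

**Lemma 7.** *Given a rational polytope $R\subseteq\mathbb R^6\times\mathbb R^6$ by its vertices, it is undecidable whether the chain $R,\dots,R$ of length $T$ has a trajectory for every $T$.*

*Proof.* A *timer machine* has a finite set $\Omega$ of control states, maps $\tau:\Omega\to\Omega$ and $\rho:\Omega\to\mathbb Z_+$, and a partial map $\pi$ from $\Omega$ to $\Omega$. Its configurations are the triples $(\omega,n,n')\in\Omega\times\mathbb Z_+^2$, and its moves are

$$\begin{aligned}
\text{tick:}\quad&(\omega,n,n')\to(\tau(\omega),\,n-1,\,n'+\rho(\omega))&&\text{if } n\ge1,\\
\text{ring:}\quad&(\omega,0,n')\to(\pi(\omega),\,n',\,0)&&\text{if }\pi(\omega)\text{ is defined}.
\end{aligned}$$

It starts at $(\omega_0,1,0)$ for a given $\omega_0$, and stops when no move applies.

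A *phase* is a run of ticks followed by a ring. During a phase, the control can count the ticks modulo $6$. It can also add $1$, $2$ or $3$ at every tick, or add $1$ at every second or every third tick. A phase can therefore determine $n\bmod6$ and replace $n$ by any of $n$, $2n$, $3n$, $\lfloor n/2\rfloor$, $\lfloor n/3\rfloor$. With $n=2^\alpha3^\beta$, this implements increments, decrements and zero tests of two counters $\alpha$ and $\beta$. Halting of two-counter machines started at zero is undecidable [16, Chapter 14]. Hence it is undecidable whether a timer machine stops.

Identify $\Omega$ with a set of points $(i,i^2)$, so that each control state is a vertex of $\operatorname{conv}\Omega$. Let $\Delta=\operatorname{diag}(1/3,1/9)$ and $\mathbf 1=(1,1)$. Encode the configuration $(\omega,n,n')$ by $(\omega,\Delta^n\mathbf 1,\Delta^{n'}\mathbf 1)\in\mathbb R^6$. Let $R$ be the convex hull of the following pairs, taken over $\omega\in\Omega$ and $x,y\in[0,1]^2$:

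$$\begin{aligned}
\text{tick:}\quad&(\omega,\Delta x,y)\to(\tau(\omega),x,\Delta^{\rho(\omega)}y),\\
\text{ring:}\quad&(\omega,\mathbf 1,y)\to(\pi(\omega),y,\mathbf 1)&&\text{if }\pi(\omega)\text{ is defined}.
\end{aligned}$$

This is a rational polytope, computable from the machine. We start trajectories at the encoded initial configuration, which a translation moves to the origin. Every run of the machine gives a trajectory.

**Claim 8.** *Suppose that a trajectory is at the encoding of $(\omega,n,n')$ and makes at least $n+1$ further steps. Then the machine can make $n$ ticks and a ring from this configuration, and these $n+1$ steps encode those moves.*

*Proof.* Write each step as a convex combination of the pairs above. Consider a step in which the rings have total weight $b$, and in which the middle component of the state changes from $(r,s)$ to $(r',s')$. Then

$$r'\ge3r-3b,\qquad s'\le9s-8b,\qquad 1-s\le1-b\le\tfrac32(1-r). \tag{4}$$

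Indeed, these linear inequalities hold for each tick with $b=0$ and for each ring with $b=1$.

Let $(r_i,s_i)$ be the middle component after $i$ steps, so that $(r_0,s_0)=(3^{-n},9^{-n})$. Let $b_i$ be the weight of the rings in step $i$. Iterating the first two inequalities of (4) gives

$$1-r_n\le3\sum_{i=1}^n3^{n-i}b_i,\qquad 1-s_n\ge8\sum_{i=1}^n9^{n-i}b_i .$$

Step $n+1$ exists, so (4) also gives $1-s_n\le\frac32(1-r_n)$. Hence

$$8\sum_{i=1}^n9^{n-i}b_i\le\frac92\sum_{i=1}^n3^{n-i}b_i ,$$

which forces $b_1=\dots=b_n=0$. Then $r_n=1$, and (4) gives $b_{n+1}=1$.

So the first $n$ steps use only ticks, and the last uses only rings. Since the current control state is a vertex of $\operatorname{conv}\Omega$, all the pairs used in a step start from that state. The ticks from a given control state form the graph of an affine map, and so do the rings. By induction, each step is the corresponding move of the machine. ■

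If the machine never stops, there are trajectories of every length. If it stops after $N$ moves, then Claim 8, applied phase by phase, shows that a trajectory of length $N+1$ would require an undefined ring. □

### 2.3. Membership in full orbitopes

Adding zero columns on the left of a matrix does not change whether it belongs to the full orbitope. It is thus enough to prove each hardness statement below for the smallest value of $q$.

**Theorem 9.** *Fix $u\ge1$ and $q\ge29$. Given $p$ and a rational $p\times q$ matrix, deciding whether it belongs to $O_{p,q}$ is P-complete under logarithmic-space reductions.*

*Proof.* The problem is in P by Observation 1. For hardness, apply Theorem 5(a) to the chain of Lemma 6, with $d=5$, $m=64$, $D=9$ and $K=180$. The resulting matrix has $4\cdot5+9=29$ columns, and lies in the full orbitope if and only if the circuit has value $1$. □

The inequalities describing a lexicographical polytope are explicit sums of products [1, 9], so they can all be checked in NC. Theorem 9 shows that this feature is unlikely to extend to longer sequences of ordered vectors.

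**Corollary 10.** *Fix $u\ge1$ and $q\ge29$. Unless $\mathrm P=\mathrm{NC}$, the polytopes $O_{p,q}$ have no linear description, of any size, whose satisfaction by a given rational point can be checked in NC, although linear optimization over them is in NC.*

The next result needs no complexity assumption.

**Theorem 11.** *Fix $u\ge1$ and $q\ge33$. No algorithm decides, given rational matrices $X,Y,Z$ with $q$ columns, whether the matrix $M_n(X,Y,Z)$ of (2) belongs to the full orbitope for every $n\ge1$.*

*Proof.* Apply Theorem 5(b) to a polytope $R$ as in Lemma 7. We obtain $X,Y,Z$ with $4\cdot6+9=33$ columns, such that $M_n(X,Y,Z)$ lies in the full orbitope if and only if $R$ admits a trajectory of length $2n$. An algorithm for the stated problem would therefore contradict Lemma 7. □

In particular, when some $M_n(X,Y,Z)$ violates a valid inequality, the least such $n$ is not bounded by any computable function of $X$, $Y$ and $Z$.

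We have not tried to minimize the constants $29$ and $33$. These results leave open the description of $O_{p,3}$, the convex hull of $r\preccurlyeq x\preccurlyeq s$ when all three vectors vary.
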